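\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I^d}
\newcommand{\Lip}{Lip^{(r,c_0)}_M}
\newcommand{\dist}{\operatorname{dist}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A Sharp Pooling Threshold for Deep Convolutional Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much max-pooling a one-channel deep convolutional neural network with zero-padding can afford. We allow any input dimension $d\ge2$, any filter length, and any pooling places and sizes that keep the width bounded. We prove that the networks are dense in $L^p([0,1]^d)$, $p<\infty$, if and only if no layer is pooled to fewer than $d$ neurons. In that case, networks of depth $L$ approximate $r$-smooth functions at the exact rate $L^{-2r/d}$, and empirical risk minimization attains almost optimal learning rates. One more neuron in the narrowest layers gives the same rate in the uniform norm. As a consequence, the width required for optimal rates drops from order $d^2$ to $2d+O(1)$ for a fixed filter length, while no width below $2d$ is universal.
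\end{abstract}

\end{frontmatter}

\section{Introduction}

Much of the success of deep learning is credited to structured architectures, and deep convolutional neural networks (DCNNs) are the standard example. They alternate two operations, convolution and pooling. The approximation theory of convolution is well developed \cite{zhouU,zhouD,han}, whereas pooling usually enters the theory with its places and sizes chosen to suit a proof. In this paper, we take the pooling as given and ask what the network can still do.

Let $\sigma(t)=\max\{t,0\}$ act componentwise, and index vectors from $0$. For a filter $\vec w=(w_0,\dots,w_s)$ and $\vec v\in\R^{d'}$, both extended by zeros, the one-channel convolution with zero-padding is
\begin{equation}\label{conv}
 (\vec w*\vec v)_j=\sum_k w_{j-k}v_k,\qquad j=0,\dots,d'+s-1 .
\end{equation}
Networks built from the layers $\vec v\mapsto\sigma(\vec w*\vec v+\vec b)$ are called expansive DCNNs (eDCNNs). They are universal \cite{zhouU}, but they gain $s$ neurons in every layer.

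Lin \cite{lin} used max-pooling to stop this growth, and obtained the uniform rate $(L/\log L)^{-2r/d}$ for $r$-smooth functions of $d$ variables. His scheme lets the width reach
\begin{equation}\label{dmax}
 d_{\max}=2d+10+\left\lceil\frac{(2d+10)^2}{s-1}\right\rceil s>4d^2
\end{equation}
and then pools with size $2d+10$. These numbers come from a method of Zhou \cite{zhouD}, which is also used in \cite{han} and recently in \cite{yangfan}. All entries of a weight matrix are written into one long filter, and the rows are then picked out by pooling. The method needs a width of at least $d^2$ and a pooling size of at least $d$. It says nothing about, for instance, a network that pools with size two at regular intervals.

The purpose of this paper is to classify all pooling schemes of bounded width. A layer with fewer than $d$ neurons loses information. We prove that in $L^p$, $p<\infty$, this is the only obstruction, and that every scheme which avoids it attains the optimal rate. The difficulty lies near the threshold. There, only $O(d)$ filter coefficients may separate two poolings, and no neuron of a pooled layer is spare. We overcome this by storing the coordinates of the signal at very different scales. A suitable convolution then pulls them apart without mixing them, or mixes exactly one neighboring pair.

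\section{Approximation Rates Analysis}

Throughout, $d\ge2$ and $s\ge1$. Max-pooling with size $u$ maps $\vec v\in\R^{d'}$ to
$$
 \mathcal S_u(\vec v)=\Big(\max_{0\le i<u}v_{uk+i}\Big)_{k=0}^{\lfloor d'/u\rfloor-1}.
$$
A \emph{pooling schedule} is a sequence $\mathbf u=(u_\ell)_{\ell\ge1}$ of positive integers for which all the numbers
$$
 d_0=d,\qquad d_\ell=\left\lfloor (d_{\ell-1}+s)/u_\ell\right\rfloor
$$
are positive. The value $u_\ell=1$ means that layer $\ell$ is not pooled. The \emph{width} and the \emph{bottleneck} of the schedule are
$$
 W=\sup_{\ell\ge1}\,(d_{\ell-1}+s),\qquad d_*=\min_{\ell\ge1}d_\ell .
$$
Denote by $\Phi^{\mathbf u}_{L,s}$ the set of functions $x\mapsto\vec a\cdot h^L(x)$, where
\begin{equation}\label{net}
 h^0(x)=x,\qquad h^\ell(x)=\mathcal S_{u_\ell}\,\sigma\big(\vec w^\ell*h^{\ell-1}(x)+\vec b^\ell\big).
\end{equation}
As in \cite{lin}, the filters, the bias vectors and $\vec a$ are unrestricted.

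Let $\I=[0,1]^d$, $r,c_0,M>0$ and $\kappa=\lceil r\rceil-1$. The class $\Lip$ consists of the $\kappa$ times continuously differentiable functions $f:\I\to[-M,M]$ with
$$
 |\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0\|x-x'\|_2^{r-\kappa},\qquad |\alpha|=\kappa,\quad x,x'\in\I .
$$
Write $\dist(\mathbb A,\mathbb B,L^p)=\sup_{f\in\mathbb A}\inf_{g\in\mathbb B}\|f-g\|_{L^p(\I)}$. Our first main result is the following dichotomy.

\begin{theorem}\label{main}
Let $\mathbf u$ be a pooling schedule of finite width $W$.
\begin{enumerate}
\item[(a)] If $d_*<d$, there are a quadratic polynomial $f\in\Lip$ and $c>0$ such that $\|f-g\|_{L^1(\I)}\ge c$ for all $L$ and all $g\in\Phi^{\mathbf u}_{L,s}$.
\item[(b)] If $d_*\ge d$, then for all $1\le p<\infty$ and $L\ge1$,
\begin{equation}\label{rate}
 C_1L^{-2r/d}\le\dist\big(\Lip,\Phi^{\mathbf u}_{L,s},L^p\big)\le C_2L^{-2r/d}.
\end{equation}
\item[(c)] If $d_*\ge d+1$, then \eqref{rate} also holds for $p=\infty$.
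\end{enumerate}
The constants $C_1,C_2>0$ depend only on $r,c_0,M,d$ and $W$.
\end{theorem}

Call a schedule $L^p$-universal if $\bigcup_L\Phi^{\mathbf u}_{L,s}$ is dense in $L^p(\I)$. For $p<\infty$, Theorem \ref{main} shows that a schedule of finite width is $L^p$-universal exactly when $d_*\ge d$, and that none is universal with a suboptimal rate. The next two corollaries say how often one may pool and how narrow the network may be.

\begin{corollary}\label{periodic}
Suppose that the schedule pools with size $u\ge2$ after every $k$-th layer, and let $p<\infty$. It is $L^p$-universal if and only if
$$
 ks\ge(u-1)d,
$$
and then \eqref{rate} holds. If $ks\ge(u-1)d+u$, then \eqref{rate} holds for $p=\infty$ as well.
\end{corollary}

\begin{corollary}\label{width}
Let $s\le d$ and $p<\infty$. Every $L^p$-universal schedule has $W\ge2d$. Some schedule with $W\le2d+s-1$ satisfies \eqref{rate}, and $W=2d$ is possible when $s$ divides $d$. Some schedule with $W\le2d+s+1$ satisfies \eqref{rate} in the uniform norm.
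\end{corollary}

For example, let $d=100$ and $s=2$. The width \eqref{dmax} is $88410$. The least $L^p$-universal width is exactly $200$, and width $203$ gives the optimal uniform rate.

The rate $L^{-2r/d}$ is familiar from deep fully connected networks \cite{yar,yz,lu}, where it is known without logarithmic factors \cite{siegel,nagler}. What is new in Theorem \ref{main} is the set of convolutional architectures that attain it. For fully connected networks, the minimal universal width is $d+1$ in the uniform norm \cite{hs} and, with leaky ReLU, $d$ in $L^p$ \cite{cai}. Liu and Chen \cite{liuchen} obtained optimal rates for continuous functions with width $d+1$ in $L^p$ and $d+11$ in the uniform norm. All these results use arbitrary weight matrices, while each layer of \eqref{net} has a single filter. The convolutional universality theorems of \cite{hwang,wangwu} use several channels, and the analysis of one-channel strided convolutions in \cite{kohn} concerns linear networks.

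We mention two limitations. First, we do not decide uniform universality when $d_*=d$. The same gap of one neuron appears for residual networks in \cite{zzy}. Second, as in \cite{lin}, the magnitudes of the parameters are not controlled, and our construction uses very large and very small ones.

\section{Learning Rates Analysis}

The same threshold governs least squares regression \cite{gkkw}. Let $D=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $\I\times[-M,M]$. Let $\rho_X$ be its marginal on $\I$, $f_\rho(x)=E[y\,|\,x]$, and $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$. Put $\mathcal E_D(f)=\frac1m\sum_i(f(x_i)-y_i)^2$. Since the minimum need not be attained, we take any measurable choice of $f_{D,L}\in\Phi^{\mathbf u}_{L,s}$ with
\begin{equation}\label{erm}
 \mathcal E_D(f_{D,L})\le\inf_{f\in\Phi^{\mathbf u}_{L,s}}\mathcal E_D(f)+\frac1m .
\end{equation}
Write $\pi_Mf=\max\{-M,\min\{f,M\}\}$.

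\begin{theorem}\label{learn}
Let $\mathbf u$ be a pooling schedule of finite width $W$. If $d_*\ge d$, $m\ge2$ and $L=\lceil(m/\log m)^{d/(4r+2d)}\rceil$, then for every $\rho$ with $f_\rho\in\Lip$,
\begin{equation}\label{lrate}
 E\|\pi_Mf_{D,L}-f_\rho\|_\rho^2\le C_3\Big(\frac{\log m}{m}\Big)^{\frac{2r}{2r+d}},
\end{equation}
where $C_3$ depends only on $r,c_0,M,d$ and $W$. If $d_*<d$, there is a noiseless $\rho$ with $f_\rho\in\Lip$ for which the left side of \eqref{lrate} is bounded away from zero, uniformly in $m$ and $L$.
\end{theorem}

The minimax rate for $r$-smooth regression functions is $m^{-2r/(2r+d)}$ \cite[Chap.~3]{gkkw}. Hence a schedule of finite width either gives almost optimal learning rates or is not even consistent. Almost optimal rates were derived in \cite{lin} for the scheme of width \eqref{dmax}. Note that \eqref{lrate} requires no assumption on $\rho_X$, even when $d_*=d$.

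\section{Proofs}

Below, $C$ denotes constants depending only on $r,c_0,M,d$ and $W$.

We use an intermediate model of computation. A \emph{program} of length $T$ on $\R^n$ is a composition of $T$ maps, each of which is an invertible affine map or a \emph{bend}
$$
 (\xi_0,\xi_1,\dots,\xi_{n-1})\mapsto(\max\{\xi_0,\lambda\xi_0\},\xi_1,\dots,\xi_{n-1}),\qquad\lambda>0 .
$$
Lemmas \ref{route}--\ref{simul} form the core of the paper and show that a network with bottleneck at least $n$ can run these programs. Lemmas \ref{tools} and \ref{good} construct the programs that we need.

For the first three lemmas, fix $n\in\{d,d+1\}$ with $n\le d_*$, and a depth $L\ge W$. An unpooled layer increases $d_\ell$, so any $W$ consecutive layers contain a pooled one. Cutting the network after each pooled layer therefore gives \emph{blocks} $b=1,\dots,B$ with $B\ge\lfloor L/W\rfloor$, followed by a possibly empty unpooled tail. Let $n_b$ be the output dimension of block $b$, and $n_0=d$. When one block is under discussion, $u\ge2$ denotes its pooling size and $K$ denotes $s$ times its number of layers. Thus
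\begin{equation}\label{dims}
 un_b\le n_{b-1}+K .
\end{equation}

We first decide where the $n$ coordinates are kept. For $0\le j<n$, put $p^B_j=j$, and going backwards through block $b$ define
\begin{equation}\label{pos}
 \delta_j=up^b_j-j,\qquad p^{b-1}_j=j+\max\{\delta_j-K,0\}.
\end{equation}
By induction, $0=p^b_0<\dots<p^b_{n-1}$, and in every block
\begin{equation}\label{disp}
 0=\delta_0<\delta_1<\dots<\delta_{n-1},\qquad up^b_j-p^{b-1}_j=\min\{\delta_j,K\}.
\end{equation}
Call block $b$ \emph{active} if $\delta_{n-1}<K$. In that case $p_j^{b-1}=j$ for all $j$.

\begin{lemma}\label{route}
We have $p^b_{n-1}<n_b$ for $1\le b\le B$. The first block is active, and at least $\lfloor L/W^2\rfloor$ blocks are active.
\end{lemma}

\begin{proof}
Let $\Delta_b=n_b-1-p^b_{n-1}$. Then $\Delta_B=n_B-n\ge0$. Suppose that $\Delta_b\ge0$. By \eqref{dims},
\begin{equation}\label{slack}
 up^b_{n-1}-K\le n_{b-1}-u-u\Delta_b .
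\end{equation}
If $b=1$, the right side is at most $d-2\le n-2$, so the block is active. If $b\ge2$ and the block is active, then $\Delta_{b-1}=n_{b-1}-n\ge0$. If the block is not active, the left side of \eqref{slack} equals $p^{b-1}_{n-1}$, whence
$$
 \Delta_{b-1}\ge u\Delta_b+u-1\ge\Delta_b+1 .
$$
So $0\le\Delta_b<W$ for all $b\ge1$, and any $W$ consecutive blocks contain an active one.
\end{proof}

The network parameters will depend on a small number $t>0$. In the next two lemmas, $O(\cdot)$ and $\asymp$ refer to $t\to0$, with constants independent of $t$ and $x\in\I$.

A \emph{frame} at positions $0=p_0<\dots<p_{n-1}$ is a list of real functions $D_j(t)$ with $|D_j|\asymp t^{e_j}$ for fixed real exponents $e_j$. Its \emph{slopes} and its \emph{gap} are
$$
 \tau_0=0,\qquad\tau_j=\frac{e_j-e_{j-1}}{p_j-p_{j-1}},\qquad\gamma=\min_{1\le j<n}(\tau_j-\tau_{j-1}).
$$
We say that a vector $h(x)$ \emph{stores} $\xi(x)\in\R^n$ in this frame if, after subtracting a vector independent of $x$, its entry at $p_j$ is $D_j\xi_j(x)$ and all its other entries vanish. Translating $\xi$, or multiplying its coordinates by numbers of modulus $\asymp1$, only changes this description. These two operations use no layers and preserve the gap.

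The next lemma rests on the classical rule that the Newton polygon of a product is obtained by merging the edges of the polygons of the factors. The simplest instance is
$$
 (\xi_0+t\xi_1z)(1+tz)=\xi_0+t(\xi_0+\xi_1)z+t^2\xi_1z^2,
$$
where $\xi_0$ and $\xi_1$ have moved apart and their sum appears between them.

\begin{lemma}\label{block}
Suppose that the input of block $b$ stores $\xi$ at the positions $p^{b-1}$, in a frame with gap $\gamma>0$. The parameters of the block can be chosen so that its output stores
$$
 \xi'=g(\xi)+O(t^\gamma\|\xi\|)
$$
at the positions $p^b$, in a frame with gap $\gamma'$, in each of the following cases.
\begin{enumerate}
\item[(i)] The block is arbitrary and $g$ is the identity. Here $\gamma'\ge2\gamma$, and $\xi'=A\xi$ for a matrix $A=I+O(t^\gamma)$ independent of $x$.
\item[(ii)] The block is active and $g$ is a \emph{neighbor addition}, which adds $c\,\xi_{i-1}$ or $c\,\xi_{i+1}$ to one coordinate $\xi_i$, where $|c|=|c(t)|\asymp1$. Here $\gamma'\ge\gamma$.
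\item[(iii)] The block is active and $g$ is a bend. Here $\gamma'\ge\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $p=p^{b-1}$, $p'=p^b$ and $X(z)=\sum_jD_j\xi_jz^{p_j}$. Convolution is multiplication of polynomials. Let $F$ be a product of at most $K$ real linear factors, and distribute them among the filters of the block, at most $s$ to each. In all layers but the last, take the biases so large that $\sigma$ acts as the identity for $x\in\I$. The last pre-activation is then the coefficient vector of $FX$ plus a constant vector of our choice.

In each pooling window, give some selected entries a common large constant and give the others very negative constants. The window then outputs the maximum of the selected coefficients plus a constant, or zero if nothing is selected. We select entries only in the windows $p'_0,\dots,p'_{n-1}$, which exist by Lemma \ref{route}. Window $p'_j$ contains the entries $up'_j$ and $up'_j+1$.

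Call integers $v_0,\dots,v_{n-1}$ \emph{admissible} if
$$
 0\le v_0-p_0\le v_1-p_1\le\dots\le v_{n-1}-p_{n-1}\le K .
$$
For such integers, put $\mu_j=(v_j-p_j)-(v_{j-1}-p_{j-1})$ and
\begin{equation}\label{filter}
 F(z)=z^{v_0}\prod_{j=1}^{n-1}(1+a_jt^{\tau_j}z)^{\mu_j},\qquad |a_j|\asymp1 .
\end{equation}
We take $a_j=1$ unless stated otherwise. The degree of $F$ is $v_{n-1}-p_{n-1}\le K$. Let $\phi$ be the continuous function on $[v_0,v_{n-1}]$ with $\phi(v_0)=e_0$ and slope $\tau_j$ on $[v_{j-1},v_j]$.

A term in the expansion of $FX$ is specified by a coordinate $\xi_i$ and by the powers $0\le k_j\le\mu_j$ of $z$ taken from the factors in \eqref{filter}. Put $h_j=k_j+p_j-p_{j-1}$ for $1\le j\le i$, and $h_j=k_j$ for $j>i$. Then $0\le h_j\le v_j-v_{j-1}$. The term has degree $v_0+\sum_jh_j$, and it multiplies $\xi_i$ by a number of modulus $\asymp t^{e_0+\sum_j\tau_jh_j}$.

Fix a degree $q\in[v_0,v_{n-1}]$. The exponent $e_0+\sum_j\tau_jh_j$ equals $\phi(q)$ when $h_1,h_2,\dots$ are filled to their upper bounds in this order until their sum is $q-v_0$. For any other $h$ with this sum, the exponent is at least $\phi(q)+\gamma$. Observe also that $h_j=v_j-v_{j-1}$ forces $i\ge j$, and that $h_j=0$ forces $i<j$. Hence, up to an error $O(t^{\phi(q)+\gamma}\|\xi\|)$, the coefficient of $z^q$ in $FX$ is as follows.
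\begin{enumerate}
\item[(A)] If $q=v_j$, it is $\xi_j$ times a number of modulus $\asymp t^{\phi(q)}$.
\item[(B)] If $p_j-p_{j-1}=1$ and $v_{j-1}<q<v_j$, it is a multiple of
$$
 \binom{\mu_j}{h}a_jt^{\tau_j}D_{j-1}\xi_{j-1}+\binom{\mu_j}{h-1}D_j\xi_j,\qquad h=q-v_{j-1}\in[1,\mu_j].
$$
The resulting multipliers of $\xi_{j-1}$ and $\xi_j$ both have modulus $\asymp t^{\phi(q)}$. By the choice of $a_j$, their ratio can be any prescribed number of modulus $\asymp1$.
\end{enumerate}

For (i), take $v_j=up'_j$, which is admissible by \eqref{disp}, and select the entries $v_j$. By (A), their leading multipliers form a frame with exponents $\phi(v_j)$. Its slopes are $u\tau_j$, so $\gamma'=u\gamma$.

For (ii), we have $p_j=j$. By \eqref{disp} and $\delta_{n-1}<K$, every choice of $v_j\in\{up'_j,up'_j+1\}$ is admissible. We select entries $q_j$ and set $v_j=q_j$ for $j\ne i$, where
$$
\begin{array}{lll}
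 q_j=up'_j\ \text{ for all }j, & v_i=q_i+1, & \text{to add }c\,\xi_{i-1},\\[2pt]
 q_j=up'_j+1\ \text{ for all }j, & v_i=q_i-1, & \text{to add }c\,\xi_{i+1}.
\end{array}
$$
Then (B) applies at $q_i$ and (A) at the other $q_j$. This gives $g$, in a frame with exponents $\phi(q_j)$. The $j$-th new slope is $u$ times the mean slope of $\phi$ on $[q_{j-1},q_j]$. These intervals have length at least two. So at most one of the means differs from $\tau_j$, and it has moved at most halfway towards $\tau_{j-1}$ or $\tau_{j+1}$. Therefore $\gamma'\ge u\gamma/2\ge\gamma$.

For (iii), let $F$ and $\phi$ be as in (i), and let $Y_q$ be the coefficients of $FX$. Since $\deg F=\delta_{n-1}<K$, we may multiply $F$ by $\operatorname{sign}(D_0)(\lambda+z)$. The new coefficient at $0$ is $\lambda|D_0|\xi_0$. The new coefficient at $up'_j+1$ is
$$
 \operatorname{sign}(D_0)\big(Y_{up'_j}+\lambda Y_{up'_j+1}\big).
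$$
Its second term is zero for $j=n-1$. For $j<n-1$ it is $O(t^{\phi(up'_j)+\gamma}\|\xi\|)$, because $\tau_{j+1}\ge\gamma$. Select all entries $up_j'+1$, and also the entry $0$. Up to a constant and the permitted error, window $0$ outputs $|D_0|\max\{\xi_0,\lambda\xi_0\}$. The other windows behave as in (i), up to sign.
\end{proof}

\begin{lemma}\label{simul}
Let $G$ be a program of length $T$ on $\R^n$. If $n=d+1$, identify $x\in\I$ with $(x,0)$. For every $L\ge C(T+1)$, the function $x\mapsto G(x)_0$ belongs to the closure of $\Phi^{\mathbf u}_{L,s}$ in $C(\I)$.
\end{lemma}

\begin{proof}
We use the following form of Gaussian elimination. Let $A(t)$ be an invertible matrix that is constant or tends to $I$. Then, for small $t$, it is a product of diagonal matrices with entries of modulus $\asymp1$ and at most $\nu=\nu(n)$ neighbor additions, in a pattern independent of $t$. Indeed, elimination has a fixed pattern and bounded multipliers in both cases. A swap of neighbors is, up to a sign, a product of three neighbor additions. Such swaps reduce any addition to one between neighbors. Finally, a bounded multiplier $c$ is the sum of $c+R$ and $-R$, and both have modulus $\asymp1$ for a large constant $R$.

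In every block that is not assigned another task, we use Lemma \ref{block}(i).

The first task is to store $x$ itself in a frame with positive gap. Let $E=\operatorname{diag}(t^{j(j+1)/2})_{j=0}^{n-1}$. The input stores $E^{-1}x=O(t^{-n^2})$ at the positions $p_j^0=j$ in the frame $E$, whose gap is $1$. If $n=d+1$, the appended zero does not change the polynomial $X$, so Lemma \ref{block} applies to the first block in this case too.

After $2n$ blocks, the gap is at least $4^n\ge2n^2$. The stored vector is $AE^{-1}x$, where the matrix $A=I+O(t)$ does not depend on $x$. Use at most $\nu$ further active blocks to apply $A^{-1}$. The stored vector becomes
$$
 E^{-1}x+O(t^{2n^2}t^{-n^2})=E^{-1}x+O(t).
$$
Now divide the $j$-th element of the frame by $t^{j(j+1)/2}$. Each slope decreases by an amount in $[0,n]$, so the gap is still at least $1$. In the new frame, the stored vector is $x+O(t)$.

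Each affine map in $G$ now takes at most $\nu$ active blocks, and each bend takes one. Lemma \ref{route} provides enough active blocks when $L\ge C(T+1)$. All these maps are Lipschitz and their number does not depend on $t$. So the output of block $B$ stores $\xi=G(x)+O(t)$ at the positions $0,\dots,n-1$. The tail copies this nonnegative output, using the filter $(1,0,\dots,0)$ and zero biases.

It remains to remove the additive constant. Fix $t$. The first two entries of $h^L$ have the form $y_j=D_j\xi_j+\beta_j$ with constants $\beta_j$. Raising one bias in the last layer of block $B$ increases $\beta_1$ and changes nothing else. As $\beta_1\to\infty$,
$$
 \frac{y_0}{D_0}-\frac{\beta_0\,y_1}{D_0\beta_1}\longrightarrow\xi_0
$$
uniformly on $\I$. Letting $t\to0$ completes the proof.
\end{proof}

We next collect some elementary programs. From now on, the constants in $O(\cdot)$ depend only on $r,c_0,M,d$ and $W$. A \emph{limit program} of length $T$ is a locally uniform limit of programs of length at most $T$. Limit programs can be composed, their lengths add, and Lemma \ref{simul} holds for them. We refer to coordinates as registers. For a binary word $w$, we write $0.w$ for the corresponding binary fraction.

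\begin{lemma}\label{tools}
Let $i\ne j$.
\begin{enumerate}
\item[(i)] The inverse of a program of length $T$ is a program of length at most $3T$.
\item[(ii)] If $\psi$ is continuous and piecewise linear with $P$ pieces, then adding $\psi(\xi_j)$ to $\xi_i$ is a program of length $O(P)$.
\item[(iii)] Setting $\xi_i$ to zero, or replacing it by its maximum or minimum with $\xi_j$ or with a constant, is a limit program of length $O(1)$.
\item[(iv)] Let $k\le3$, let $\theta$ be a permutation of $\{0,1\}^k$, and let $0<\eta<1$. A program of length $O(1)$ performs the \emph{transfer}
$$
 (0.w+2^{-k}\alpha,\ \beta)\mapsto(\alpha,\ 0.\theta(w)+2^{-k}\beta)
$$
on two given registers, for all $w\in\{0,1\}^k$ and $\alpha,\beta\in[0,1-\eta]$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inverse of $z\mapsto\max\{z,\lambda z\}$ is $z\mapsto-\max\{-z,-z/\lambda\}$, which gives (i).

For (ii), let $H$ replace $\xi_j$ by $\max\{\xi_j,2\xi_j\}=\xi_j+\sigma(\xi_j)$, and let $A$ add $c\,\xi_j$ to $\xi_i$. Then $H^{-1}AHA^{-1}$ adds $c\,\sigma(\xi_j)$ to $\xi_i$ and changes nothing else. Now write $\psi$ as an affine function plus multiples of $P-1$ translates of $\sigma$.

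Part (iii) follows by letting a scaling factor, or the parameter of a bend, tend to zero.

For (iv), call the registers $a$ and $b$. Replace $b$ by $2^{-k}b+\psi_1(a)$, and then $a$ by $2^k(a-\psi_2(b))$. Here $\psi_1=0.\theta(w)$ on the interval $0.w+2^{-k}[0,1-\eta]$, and $\psi_2=0.w$ on the interval $0.\theta(w)+2^{-k}[0,1-\eta]$. In each family the closed intervals are disjoint, so (ii) applies.
\end{proof}

The next lemma combines three known techniques: the use of two real numbers as two stacks of digits \cite{kcg}, bit extraction \cite{bmm,yar}, and multiscale coding of piecewise polynomials as in \cite{siegel}. We give the proof because we have no register to spare. Note that every $f\in\Lip$ satisfies
\begin{equation}\label{mod}
 |f(x)-f(x')|\le C\|x-x'\|_\infty^{\min\{r,1\}} .
\end{equation}

\begin{lemma}\label{good}
Let $f\in\Lip$, $J\in\mathbb N$, $N=\lceil r\rceil J$ and $0<\eta<1$. Put
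$$
 \Omega_\eta=\{x\in[0,1)^d:\ 2^Nx_i-\lfloor2^Nx_i\rfloor\le1-\eta\ \text{ for all }i\}.
$$
There is a program $G$ on $\R^d$ of length at most $C2^{Jd/2}$ such that $|G(x)_0-f(x)|\le C2^{-Jr}$ on $\Omega_\eta$. The constant $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
Since $\Omega_\eta$ is compact, it suffices to construct a limit program. Call the first two registers $a$ and $b$, and call the leading binary digit of a register its top. Every register used in a transfer below holds a word of predetermined length, followed by a remainder in $[0,1-\eta]$. So Lemma \ref{tools}(iv) applies each time, possibly with a smaller $\eta$.

\emph{Step 1: reading the input.} Move $N$ digits, one at a time, from every register other than $b$ onto $b$. Set $a$ to zero, move $dN$ digits from $b$ onto $a$, and set $b$ to zero. At cost $O(J)$, the register $a$ now holds a finite word made of the first $N$ digits of all the $x_i$.

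The two top digits of $a$ can be swapped by transferring them to $b$ and back. Deeper neighbors can be swapped after parking the digits above them on $b$. Hence any fixed permutation of a word of length $\Lambda$ in $a$ costs $O(\Lambda^3)$, and it restores the content of $b$.

\emph{Step 2: evaluating a Boolean function.} Suppose that $a$ holds a word of length $\Lambda$ and $b=0$. Let $\chi$ be any Boolean function of $k\ge2$ of its digits. We claim that the value of $\chi$ can be appended to the word, with $b=0$ at the end, at cost
\begin{equation}\label{lookup}
 O(2^{k/2}+\Lambda^3).
\end{equation}
Split the $k$ digits into words $w$ and $w'$ of lengths $\lceil k/2\rceil$ and $\lfloor k/2\rfloor$. List the possible values of $w'$ as $w'_1,\dots,w'_Q$. Bring $w$ to the top of $a$ and add $\sum_{i=1}^Q2\cdot4^{-i}\chi(w,w'_i)$ to $b$. Then bring $w'$ to the top and add $4^{-i}$ to $b$, where $i$ is the index with $w'=w'_i$. Each summand is a function of $a$ that is constant on each of $O(2^{k/2})$ disjoint closed intervals. So both additions cost $O(2^{k/2})$ by Lemma \ref{tools}(ii).

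Now $b$ holds $Q$ pairs of digits $(\epsilon_i,\epsilon'_i)$ with $\sum_i\epsilon_i\epsilon'_i=\chi(w,w')$. Halve $b$, which puts a digit $c=0$ on its top. Repeat the following $Q$ times: transfer three digits from $b$ to $a$ with the permutation
$$
 \theta(c,\epsilon,\epsilon')=(c+\epsilon\epsilon'\bmod2,\ \epsilon,\ \epsilon'),
$$
and move the top digit of $a$ back to $b$. After this, $c=\chi(w,w')$.

To remove the pairs, move $c$ to $a$. Then repeat $Q$ times: transfer three digits unchanged from $a$ to $b$, and move the top digit of $b$ back to $a$. Finally set $b$ to zero. The register $a$ holds $c$ followed by a fixed permutation of its original word, which proves the claim.

\emph{Step 3: coding $f$.} For a half-open dyadic cube $S\subseteq[0,1)^d$ with side $2^{-j}$ and lower corner $x_S$, let $T_S$ be the Taylor polynomial of $f$ of degree $\kappa$ at $x_S$. Then $|f-T_S|\le C2^{-jr}$ on $S$. Let $\hat S$ be the parent of $S$, with the convention $P_{\hat S}=0$ for $j=0$. Define recursively
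\begin{equation}\label{poly}
 P_S(x)=P_{\hat S}(x)+2^{-\lceil jr\rceil}\sum_{|\alpha|\le\kappa}c_{S,\alpha}\big(2^j(x-x_S)\big)^\alpha,
\end{equation}
where the integers $c_{S,\alpha}$ are obtained by rounding the corresponding coefficients of $T_S-P_{\hat S}$. The rounding gives $|P_S-T_S|\le C2^{-jr}$ on $S$, and therefore $|f-P_S|\le C2^{-jr}$ on $S$. Applied to the parent, this yields $|T_S-P_{\hat S}|\le C2^{-jr}$ on $S$. For $j=0$ the same bound follows from $|f|\le M$. By the equivalence of norms on polynomials of degree at most $\kappa$, we get $|c_{S,\alpha}|\le C$.

Let $S_j$ be the cube of level $j$ containing $x$. The integers $c_{S_0,\alpha}$ do not depend on $x$. For $1\le j\le J$, the integers $c_{S_j,\alpha}$ are described by $O(1)$ Boolean functions of $jd$ digits of $x$. Append these to the word by Step 2.

Let $\bar x\in S_J$ be the truncation of $x$ to $N$ digits. Let $R\le C$ be a power of two exceeding all possible values of $|P_{S_J}(\bar x)|$. By \eqref{poly}, the number
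$$
 \zeta=\frac{P_{S_J}(\bar x)+R}{2R}\in(0,1)
$$
is obtained from the available digits by $O(J)$ additions and multiplications of numbers with $O(J)$ digits. Its first $N$ digits are thus computed by a Boolean circuit with $O(J^3)$ gates of two inputs. Evaluate the gates one by one by Step 2, and bring these $N$ digits to the top of $a$.

The word never has more than $O(J^3)$ digits. By \eqref{lookup}, the total cost is
$$
 O\Big(\sum_{j\le J}2^{jd/2}+J^{12}\Big)=O(2^{Jd/2}).
$$
Since $|a-\zeta|\le2^{-N}$, the inequality \eqref{mod} gives $|2Ra-R-f(x)|\le C2^{-Jr}$. Replacing $a$ by $2Ra-R$ completes the program.
\end{proof}

We also need a bound of Goldberg and Jerrum \cite{gj}, in the form given in \cite[Theorem 8.4]{ab}.

\begin{lemma}\label{vc}
Suppose that a class of sets is described by $P$ real parameters, and that membership can be decided by at most $T$ arithmetic operations and comparisons of real numbers. Then its VC-dimension is at most $4P(T+2)$.
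\end{lemma}

A network \eqref{net} has $O(L)$ parameters and is evaluated in $O(L)$ operations. Hence the subgraphs of the functions in $\Phi^{\mathbf u}_{L,s}$, and likewise those in $\pi_M\Phi^{\mathbf u}_{L,s}$, have VC-dimension at most
\begin{equation}\label{V}
 V=\lceil CL^2\rceil .
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Part (a).} Choose $\ell$ with $d_\ell<d$, and let $g\in\Phi^{\mathbf u}_{L,s}$. Each layer is affine on each of at most $2^W$ convex polyhedra covering its input space. So the first $\min\{\ell,L\}$ layers are affine on some convex set $P\subseteq\I$ of volume at least $\omega=2^{-W\ell}$. If $L\ge\ell$, this affine map has rank less than $d$. If $L<\ell$, then $g$ itself is affine on $P$. Since $d\ge2$, in both cases there is a unit vector $v$ such that $g$ is constant on every segment of $P$ parallel to $v$.

Take $f(x)=c'\|x\|_2^2$ with $c'>0$ so small that $f\in\Lip$. On a line parallel to $v$, the function $f$ is a quadratic with leading coefficient $c'$. It is therefore within $\epsilon$ of a given constant on a set of length at most $3\sqrt{\epsilon/c'}$. By Fubini's theorem, the set $\{x\in P:|f(x)-g(x)|\le\epsilon\}$ has volume at most $C\sqrt{\epsilon/c'}$. For some $\epsilon>0$ independent of $g$ and $L$, this is at most $\omega/2$. Thus $\|f-g\|_{L^1(\I)}\ge\epsilon\omega/2$. The same argument applies to $\pi_Mg$.

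\emph{Upper bound in (b).} We prove more: for every Borel probability measure $\mu$ on $\I$, every $p<\infty$ and every $f\in\Lip$,
\begin{equation}\label{anymu}
 \inf_{g\in\Phi^{\mathbf u}_{L,s}}\|f-g\|_{L^p(\mu)}\le CL^{-2r/d}.
\end{equation}
Take $G$ from Lemma \ref{good}, and put $z=(1-2^{-N})x\in[0,1)^d$. By \eqref{mod}, $|f(z)-f(x)|\le C2^{-Jr}$. The function $x\mapsto\pi_M(G(z)_0)$ is computed by a limit program on $\R^d$ of length $O(2^{Jd/2})$. It differs from $f(x)$ by at most $C2^{-Jr}$ when $z\in\Omega_\eta$, and by at most $2M$ otherwise. The sets $\Omega_\eta$ increase to $[0,1)^d$ as $\eta\to0$. So for small $\eta$, the error in $L^p(\mu)$ is at most $C2^{-Jr}$.

Now apply Lemma \ref{simul} with $n=d$ and the largest $J$ that the depth permits, so that $2^{Jd/2}\ge L/C$. This gives \eqref{anymu}. If no $J\ge1$ is permitted, then $L\le C$ and the zero function suffices.

\emph{Upper bound in (c).} We use shifted grids, in the spirit of \cite{yz,lu}. Take $G$ from Lemma \ref{good} with $\eta=1/(8(d+1))$. Put $R=M+\max_{z\in\I}|G(z)_0|$ and
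$$
 \Pi(z)=\sum_{i=0}^{d-1}\psi\big(\dist(2^Nz_i,\mathbb Z)\big),\qquad\psi(v)=\frac R\eta\,\sigma(2\eta-v).
$$
Then $\Pi\ge0$, and $\Pi\ge R$ on $[0,1)^d\setminus\Omega_\eta$. Hence $G(z)_0-\Pi(z)\le f(z)+C2^{-Jr}$ on $[0,1)^d$. Wherever $\Pi(z)=0$, we also have $G(z)_0\ge f(z)-C2^{-Jr}$.

For $x\in\I$ and $q=0,\dots,d$, let
$$
 z^q=(1-2^{-N})x+\frac{q\,2^{-N}}{d+1}(1,\dots,1)\in[0,1)^d .
$$
Then $\|z^q-x\|_\infty\le2^{-N}$. Since $4\eta<1/(d+1)$, each coordinate satisfies $\dist(2^Nz^q_i,\mathbb Z)<2\eta$ for at most one $q$. So $\Pi(z^q)=0$ for some $q$. It follows that
$$
 \tilde f(x)=\max\Big\{-M,\ \max_{0\le q\le d}\big(G(z^q)_0-\Pi(z^q)\big)\Big\}
$$
satisfies $|\tilde f-f|\le C2^{-Jr}$ on $\I$.

We compute $\tilde f$ with one extra register $y$, undoing each computation after its result has been used, as in \cite{bennett}. Translate $y$ from $0$ to $-M$. For $q=0,\dots,d$, change the first $d$ registers affinely to $z=z^q$ and perform the following steps:
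\begin{enumerate}
\item add $\Pi(z)$ to $y$;
\item run $G$, replace $y$ by $\max\{y,\xi_0\}$, and run $G^{-1}$;
\item subtract $\Pi(z)$ from $y$.
\end{enumerate}
These steps restore $z$ and replace $y$ by $\max\{y,G(z)_0-\Pi(z)\}$.

To add or subtract the $i$-th term of $\Pi$, use the tent map $h(v)=1-|2v-1|$ as in \cite{telgarsky}. Its $(N+1)$-th iterate equals $2\dist(2^Nv,\mathbb Z)$ on $[0,1]$. Choose $j\ne i$ with $j<d$. By Lemma \ref{tools}(ii), the map
$$
 H_\epsilon:(\xi_i,\xi_j)\mapsto(h(\xi_i)+\epsilon\xi_j,\ \xi_i)
$$
is a program of length $O(1)$ for every $\epsilon>0$. Run $H_\epsilon$ a total of $N+1$ times, add $\pm\psi(\xi_i/2)$ to $y$, and run $H_\epsilon^{-1}$ the same number of times. This restores $z$ exactly. As $\epsilon\to0$, it gives a limit program of length $O(J)$ for the required addition.

Finally, swap $y$ with $\xi_0$. We have computed $\tilde f$ by a limit program on $\R^{d+1}$ of length $O(2^{Jd/2})$. Lemma \ref{simul} with $n=d+1$, and $J$ chosen as before, gives the upper bound.

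\emph{Lower bound.} The argument is standard \cite{mr,siegel}, and it suffices to treat $p=1$. Let $V$ be as in \eqref{V}, and put $Q=\lceil(100V)^{1/d}\rceil$. Fix a smooth function $\varphi$ that is supported in $(0,1)^d$ and equals $1$ on $[1/4,3/4]^d$. For a small $c>0$ independent of $Q$, all the functions
$$
 f_\varepsilon(x)=cQ^{-r}\sum_{i\in\{0,\dots,Q-1\}^d}\varepsilon_i\,\varphi(Qx-i),\qquad\varepsilon_i=\pm1,
$$
belong to $\Lip$. Choose any $g_\varepsilon\in\Phi^{\mathbf u}_{L,s}$ for each $\varepsilon$, and let $\varepsilon$ be uniformly random.

Fix $z\in[1/4,3/4]^d$. By Sauer's lemma, $\Phi^{\mathbf u}_{L,s}$ has at most $(eQ^d/V)^V$ sign patterns on the points $(i+z)/Q$, where zero is counted as negative. By Hoeffding's inequality, the probability that $\varepsilon$ differs from one of these patterns in at most $Q^d/4$ places is at most $(eQ^d/V)^Ve^{-Q^d/8}\le1/2$. Therefore
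$$
 E_\varepsilon\,Q^{-d}\sum_i\Big|(f_\varepsilon-g_\varepsilon)\Big(\frac{i+z}Q\Big)\Big|\ge\frac c8\,Q^{-r}.
$$
Integrating in $z$ gives $E_\varepsilon\|f_\varepsilon-g_\varepsilon\|_{L^1(\I)}\ge c\,2^{-d-3}Q^{-r}\ge C_1L^{-2r/d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{periodic}]
The pooled dimensions are the iterates of the nondecreasing map $n\mapsto\lfloor(n+ks)/u\rfloor$, started at $d$. They are monotone and bounded by $\max\{d,ks\}$. Hence $W<\infty$, and for $n\in\{d,d+1\}$ we have $d_*\ge n$ exactly when $d+ks\ge un$. Now apply Theorem \ref{main}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{width}]
A schedule of finite width has a pooled layer, so $d_*\le W/2$. By Theorem \ref{main}(a), universality forces $W\ge2d$.

Conversely, let $n\in\{d,d+1\}$. Set $u_\ell=2$ if $d_{\ell-1}+s\ge2n$, and $u_\ell=1$ otherwise. By induction, $n\le d_\ell\le2n-1$ for all $\ell\ge1$. Thus $d_*\ge n$ and $W\le2n+s-1$. If $n=d$ and $s$ divides $d$, every pooling takes place at dimension exactly $2d$. Parts (b) and (c) of Theorem \ref{main} complete the proof.
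\end{proof}

For Theorem \ref{learn}, we use the following concentration inequality. It is \cite[Theorem 11.4]{gkkw} with $\epsilon=1/2$ and $\beta=1/m$, combined with the covering number bound of \cite[Theorem 9.4]{gkkw}.

\begin{lemma}\label{conc}
Let $|y|\le M$. Let $\mathcal F$ be a class of functions bounded by $M$ whose subgraphs have VC-dimension at most $V$, where $V\ge1$. For $m\ge2$ and $0<\delta<1$, with confidence $1-\delta$, every $f\in\mathcal F$ satisfies
$$
 \|f-f_\rho\|_\rho^2\le2\big(\mathcal E_D(f)-\mathcal E_D(f_\rho)\big)+C_M\frac{V\log m+\log(2/\delta)}m ,
$$
where $C_M$ depends only on $M$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{learn}]
Let $d_*\ge d$, and fix $g\in\Phi^{\mathbf u}_{L,s}$. Since $|y_i|\le M$, we get from \eqref{erm} that $\mathcal E_D(\pi_Mf_{D,L})\le\mathcal E_D(g)+1/m$. Moreover, $E[\mathcal E_D(g)-\mathcal E_D(f_\rho)]=\|g-f_\rho\|_\rho^2$. Apply Lemma \ref{conc} to $\pi_M\Phi^{\mathbf u}_{L,s}$ with $V$ from \eqref{V}, and integrate the tail bound. This yields
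$$
 E\|\pi_Mf_{D,L}-f_\rho\|_\rho^2\le2\|g-f_\rho\|_\rho^2+C\,\frac{L^2\log m}m .
$$
By \eqref{anymu} with $\mu=\rho_X$ and $p=2$, the infimum of the first term over $g$ is at most $CL^{-4r/d}$. The choice of $L$ gives \eqref{lrate}.

If $d_*<d$, let $\rho_X$ be uniform and $y=f(x)$, with $f$ from Theorem \ref{main}(a). The proof of that part shows that $\|\pi_Mg-f\|_\rho\ge\|\pi_Mg-f\|_{L^1(\I)}\ge c$ for all $L$ and all $g\in\Phi^{\mathbf u}_{L,s}$.
\end{proof}

\end{document}
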